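# Fair coverage at every budget: tight additive bounds for set systems of uniform frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fair maximum coverage problem asks for $k$ sets whose union treats $\chi$ color classes equally. Such sets need not exist, and the algorithms given with the problem assume that they do. We drop this assumption and ask how far from fair the fairest $k$ sets can be. Suppose that all elements lie in the same number of sets, as the edges of a graph do, and that no set has more than $\ell$ elements of one color. We give a deterministic polynomial-time algorithm that orders the sets so that *every* prefix covers the same fraction of every color, up to $O(\ell\chi)$ elements. The bound does not depend on the size of the instance or on the common frequency. It is optimal up to a constant factor, even for a single budget and color classes of equal size. For simple graphs of maximum degree $a$ and color classes of arbitrary sizes, the worst-case error at a single budget lies between $\Omega(a\min\{\chi,\sqrt a\})$ and $O(a\min\{\chi,\sqrt{a\log\chi}\})$.

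## 1 Introduction

Color the edges of the complete graph on four nodes so that a triangle is red and the other three edges are blue. We would like to select $k$ nodes that cover equally many red and blue edges. For $k=1$ and $k=2$ this is impossible. However, selecting the nodes of the triangle one at a time gives the red and blue counts $(2,1)$, $(3,2)$ and $(3,3)$. Thus one ordering comes within a single edge of fairness at every budget.

Asudeh, Berger-Wolf, DasGupta and Sidiropoulos [1] introduced the *fair maximum coverage* problem (FMC), which maximizes coverage under such color constraints. They showed that deciding feasibility is NP-complete, even for graphs. Their algorithms therefore assume that a fair solution exists. For general set systems they return a solution in which the *ratios* between colors are bounded.

A planner with an infeasible instance must still select something. This suggests the following question, which we have not seen asked about FMC.

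> Without any promise of feasibility, by how many elements must a selection of $k$ sets miss exact fairness?

When all elements have the same frequency, a random selection is fair in expectation, but its error grows with the instance. We show that this growth can be avoided, for all budgets at once and with nested solutions. Nestedness matters in the facility-placement applications of [1] whenever stations are opened one at a time and are not closed again. We also show that overlaps between sets force a larger error than classical discrepancy theory gives for disjoint sets.

## 2 Disparity of a cover: notations and definitions

An instance has a universe $\mathcal U$ with non-negative weights $w$, a partition of $\mathcal U$ into $\chi\ge2$ color classes $C_1,\dots,C_\chi$ of sizes $n_1,\dots,n_\chi$, and $m\ge 2$ sets $\mathcal S_1,\dots,\mathcal S_m\subseteq\mathcal U$. We use the following notation.

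- $a=\max_u|\mathcal S_u|$ is the largest set size, and $w_{\max}=\max_u w(\mathcal S_u)$ is the largest set weight.
- $\ell=\max_{u,c}|\mathcal S_u\cap C_c|\le a$ is the largest number of elements of one color in one set.
- The instance is *uniform* if every element lies in exactly $f\ge1$ sets. In that case we put $\theta_k=1-(1-k/m)^f$.
- For a selection of sets, $p_c$ is the number of covered elements of color $c$.

The *disparity* of a selection is
$$\min_{\theta\in\mathbb R}\ \max_c\ |p_c-\theta n_c| .$$
It vanishes exactly when the colors are covered in proportion to their sizes, which is the proportional version of the constraint in [1]. For classes of equal size it equals $\frac12\max_{c,c'}|p_c-p_{c'}|$, and so it measures the violation of the basic constraint $p_1=\dots=p_\chi$.

**Graphs.** In NODE-FMC the elements are the edges of a graph, and each node gives the set of its incident edges. These instances are uniform with $f=2$, and $a$ is the maximum degree.

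**Why frequencies matter.** Some assumption on frequencies is necessary. Take a cubic expander on $m$ nodes with red edges, and give each node one private blue element. Any $m/2$ nodes cover exactly half of the blue elements, and they cover $\Omega(m)$ more than half of the red ones. The disparity is $\Omega(m)$ although $a=4$.

## 3 Review of prior related works

**Fair maximum coverage.** For feasible instances whose optimum covers enough elements, the randomized algorithm of [1] has expected approximation ratio at least $1-1/\mathrm e$ and color ratios $O(f)$ with high probability. That paper compares its bounds with the Beck–Fiala theorem, but it gives no additive guarantee for general set systems.

**Disjoint sets.** If $f=1$, coverage is additive. For a single $k$, disparity $O(a)$ follows from the method of Beck and Fiala [4], and disparity $O(\ell\sqrt\chi)$ follows from Spencer's theorem [12] together with [9]. For all $k$ at once, the Steinitz lemma in the form of Grinberg and Sevast'yanov [6] gives $O(\ell\chi)$.

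**Balanced orderings.** The closest result is due to Nguyen [10], who studied the ordering problem in partial answer to a question of Scott and Seymour. For uniform instances in which every class has size $N$, he finds an ordering whose prefixes satisfy $|p_c-p_{c'}|\le\sqrt{2(\chi-1)\ell N}$. Our bound removes the dependence on $N$, and it improves on his once $N$ exceeds a constant multiple of $\ell\chi$.

**Non-additive discrepancy.** Dupré la Tour and Fujii [5] and Hollender, Manurangsi, Meka and Suksompong [7] split a ground set into parts that several set functions value almost equally. For coverage functions and $r$ parts, Rocha Avila, Rohwedder and Wennmann [11] achieve error $O(\sqrt{a^3r}\log(mar))$. These results compare different *parts* under one color, whereas we compare different *colors* under one selection.

## 4 Summary of our contribution

### 4.1 Results

| Instances | Budgets | Disparity | Reference |
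|---|---|---|---|
| uniform | all $k$, nested | $O(\ell\chi)$ | Theorem 2 |
| multigraphs, equal classes | $k=m/2$ | $\Omega(\ell\chi)$ in the worst case | Theorem 1(b) |
| simple graphs | $k=m/2$ | $\Omega(a\min\{\chi,\sqrt a\})$ in the worst case | Theorem 1(a) |
| uniform | any one $k$ | $O(a\sqrt{af\log\chi})$ | Proposition 1 |

Thus the Grinberg–Sevast'yanov bound extends to overlapping sets of uniform frequency. The Beck–Fiala and Spencer bounds already fail for graphs.

### 4.2 Remarks on proof techniques

**Scaling and re-rounding.** As in [6], we alternately scale a fractional solution and make it sparse again. With overlapping sets, the second step causes second-order errors.

**A multiscale overlap potential.** The new ingredient is a potential that pays for these errors. It measures the overlap among partly selected sets separately at each dyadic scale.

**Choosing directions.** We combine the colors by exponential weights and find directions by counting eigenvalues. Both devices come from algorithmic discrepancy theory [3, 8]. The idea that a few spare dimensions allow nearly uncorrelated updates also underlies Bansal's sub-isotropic rounding [2].

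### 4.3 Organization of the paper

Section 5 states the lower bounds, which are proved in the appendix. Section 6 gives the ordering algorithm, and Section 7 treats instances with many colors.

## 5 Disparity that no selection can avoid

**Theorem 1.** *There is an absolute constant $c_0>0$ such that the following hold for every $\chi\ge5$.*

**(a)** *For every $a\ge6$ there is a connected simple graph, with maximum degree at most $a$, at most $\chi$ edge colors and an even number $m$ of nodes, in which every selection of $m/2$ nodes has disparity at least $c_0\,a\min\{\chi,\sqrt a\}$.*

**(b)** *There is a multigraph, with $\chi$ color classes of equal size and an even number $m$ of nodes, in which every selection of $m/2$ nodes has $\max_{c,c'}|p_c-p_{c'}|\ge c_0\,\ell\chi$.*

Informally, most colors of the construction force the selection to split evenly between the two halves of each of many cliques. Two further colors can be balanced only if these splits are, on average, about as uneven as random ones. The two demands conflict.

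## 6 One ordering that is nearly fair at every budget

**Theorem 2.** *There is a deterministic polynomial-time algorithm* ALG-ROLLOUT *that orders the sets of any uniform instance so that, for every $k\in\{0,\dots,m\}$, the first $k$ sets have the following properties.*

**(a)** *For every color $c$, $\ |p_c-\theta_kn_c|\le 2200(\chi+2)\,\ell$.*

**(b)** *The covered weight is within $2200(\chi+2)\,w_{\max}$ of $\theta_k\,w(\mathcal U)$.*

*Remark 1.* Suppose that every class has size $N$, and that $\theta_kN$ exceeds a large constant multiple of $\ell\chi$. Then all color ratios are $1+O(\ell\chi/(\theta_kN))$, whether or not the instance is feasible.

*Remark 2.* Up to its additive term, part (b) is a constant-factor approximation of the unconstrained optimum when $k=\Omega(m/f)$. For smaller $k$ it can be much weaker than the coverage guarantee of [1].

The rest of this section proves Theorem 2. We have not tried to optimize the constant.

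### 6.1 Normalization and intuition

Put $d=\chi+1$. Let $b_c$ be $1/\ell$ times the indicator function of $C_c$ for $c\le\chi$, and let $b_d=w/w_{\max}$ (or $b_d=0$ if $w_{\max}=0$). For an element $e$, we write $u\in e$ to mean $e\in\mathcal S_u$. We use only that $b_1,\dots,b_d$ are non-negative and satisfy
$$\sum_{e\ni u}b_c(e)\le1\qquad\text{for all }u\text{ and }c.\tag{1}$$

For $y\in[0,1]^m$, define
$$Q_c(y)=\sum_e b_c(e)\prod_{u\in e}(1-y_u).$$
If $y$ is the indicator vector of a selection, this is the $b_c$-weight left uncovered. By (1), $Q_c$ is $1$-Lipschitz with respect to $\|\cdot\|_1$, and $Q_c(0)\le m/f$. It suffices to find an ordering such that the indicator vector $x$ of the first $k$ sets satisfies
$$\bigl|Q_c(x)-(1-k/m)^fQ_c(0)\bigr|\le 2200(d+1)\qquad\text{for all }c\text{ and }k.\tag{2}$$

The algorithm maintains a point $y$ and a number $t$ such that $Q_c(y)\approx t^fQ_c(0)$. Multiplying $t$ and every $1-y_u$ by $1-\eta$ multiplies the error by $(1-\eta)^f$. However, it also makes every unselected set fractional, so the fractional mass must be gathered onto few sets again.

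Changing only pairwise disjoint sets would cause no error, but it could leave about $afd$ sets fractional. Instead, we change sets whose values are comparable, and we keep $O(d)$ sets at each dyadic scale.

### 6.2 The potential

Let $J$ be the least integer with $(4/3)^J\ge m$, and put
$$\gamma=3/2,\qquad \eta=2^{-J},\qquad L=50(d+1).$$
Then $\eta\le1/m$, $\ \gamma^J\le 2m^2$, $\ 2^J\le2m^3$ and $3^J\le3m^4$.

For $0\le j\le J$ and $x\in[0,1]$, define
$$\varphi_j(x)=\begin{cases}x-2^{j-1}x^2,& x\le2^{-j},\\ 2^{-j-1},& x\ge 2^{-j}.\end{cases}$$
Since $\varphi_j'(x)=\max\{0,1-2^jx\}$, each $\varphi_j$ is concave, non-decreasing and $1$-Lipschitz. Moreover,
$$\varphi_j(x)\le\varphi_i(x)\le x\ \text{ for } i\le j,\qquad\quad \varphi_j(x)\ge2^{-j-2}\ \text{ for }x>2^{-j-1}.\tag{3}$$
We apply $\varphi_j$ to vectors coordinate by coordinate.

For an element $e$ and $x\in[0,1]^m$, define the *overlap*
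$$X_e(x)=\sum_{u\in e}x_u-1+\prod_{u\in e}(1-x_u).$$
If each set $u$ is drawn independently with probability $x_u$, this is the expected number of times that $e$ is covered after the first time. Hence $0\le X_e(x)\le\sum_{u\in e}x_u$. For $u\in e$, the derivative $\partial_uX_e$ is the probability that at least one other set containing $e$ is drawn. Comparing with the probability that exactly one is drawn, and with the union bound, gives
$$\sum_{v\in e\setminus\{u\}}x_v\prod_{h\in e\setminus\{u,v\}}(1-x_h)\ \le\ \partial_uX_e(x)\ \le\sum_{v\in e\setminus\{u\}}x_v.\tag{4}$$

The algorithm *picks* sets one at a time, and a picked set has $y_u=1$. An element is *live* if it lies in no picked set. For $c\le d$ and $\sigma\in\{-1,1\}$, define
$$\Phi_c=\sum_{j=0}^J\gamma^j\sum_{e\text{ live}}b_c(e)\,X_e(\varphi_j(y)),$$
$$Y_{c,\sigma}=\sigma\bigl(Q_c(y)-t^fQ_c(0)\bigr)+\Phi_c,\qquad\quad \Psi=\ln\sum_{c,\sigma}\exp(Y_{c,\sigma}).$$
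Since $\Phi_c\ge0$, we always have
$$|Q_c(y)-t^fQ_c(0)|\le\Psi.\tag{5}$$

For $0\le j\le J$, *level* $j$ consists of the unpicked sets with $2^{-j-1}<y_u\le2^{-j}$. The state is *sparse* if every level has at most $L$ sets.

### 6.3 The algorithm ALG-ROLLOUT

The step length is $s=1/(2Km^6)$, where $K\ge2$ is the absolute constant in Lemma 2. Start with $y=0$ and $t=1$, and repeatedly perform the first applicable operation in the following list.

1. **Pick.** If an unpicked set $u$ has $y_u\ge1-s$, set $y_u=1$ and append $u$ to the ordering.
2. **Thin.** If some level has more than $L$ sets, replace $y$ by $y+s\xi$, where $\xi$ is given by Lemma 2.
3. **Grow.** If $tm>1$, multiply $t$ and every $1-y_u$ by $1-\eta$.
4. **Stop.** Append the unpicked sets in any order and halt.

### 6.4 Thinning barely increases the potential

**Lemma 1.** *Let $W$ be a symmetric non-negative matrix indexed by a set $I$, with zero diagonal, and let $D$ be the diagonal matrix of its row sums. Let $H$ be symmetric with $|H_{uv}|\le3W_{uv}$ for all $u,v\in I$. Then $\xi^{\mathsf T}H\xi\le\frac18\,\xi^{\mathsf T}D\xi$ on a subspace of dimension at least $|I|/25$.*

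**Proof.** If $D_{uu}=0$, then row $u$ vanishes in both $H$ and $D$, so that coordinate can be added to the subspace. We may therefore assume that $D$ is invertible. We have
$$|\xi^{\mathsf T}H\xi|\le3\sum_{u,v}W_{uv}|\xi_u\xi_v|\le3\,\xi^{\mathsf T}D\xi .$$
Thus all eigenvalues of $D^{-1/2}HD^{-1/2}$ are at least $-3$. They sum to zero, because the diagonal is zero. If $q$ of them are at most $1/8$, then $0\ge-3q+(|I|-q)/8$, and so $q\ge|I|/25$. Take the image under $D^{-1/2}$ of the span of the corresponding eigenvectors. ∎

**Lemma 2.** *There is an absolute constant $K\ge2$ such that the following holds for all $0<s\le1/(4m^3)$. Suppose that every unpicked set has $y_u<1-s$ and that some level has more than $L$ sets. Then there is a unit vector $\xi$, supported on that level and orthogonal to $y$ and to the all-ones vector, such that $y+s\xi\in[0,1]^m$ and moving to $y+s\xi$ increases $\Psi$ by at most $Km^5s^3$.*

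**Proof.** Let the level be $j$, and let $I$ be its collection of sets. Consider any unit vector $\xi$ supported on $I$. Both points $y\pm s\xi$ lie in the cube, since $s\le2^{-J-1}<y_u<1-s$ on $I$. No set is picked during the move, so the live elements do not change.

*Expansion.* For $u\in I$ and $0\le i\le J$, write
$$\varphi_i(y_u\pm s\xi_u)=\varphi_i(y_u)\pm s\,\varphi_i'(y_u)\,\xi_u+r^\pm_{i,u},\qquad -2^{i-1}s^2\xi_u^2\le r^\pm_{i,u}\le0 .$$
For each $u$, one of the two signs does not increase $y_u$, and therefore stays in the quadratic piece of $\varphi_j$. Hence
$$\tfrac12\bigl(r^+_{j,u}+r^-_{j,u}\bigr)\le-2^{j-2}s^2\xi_u^2.\tag{6}$$

The polynomials $Q_c$ and $\sum_{e\text{ live}}b_c(e)X_e$ are multilinear. By (1), their partial derivatives of every positive order have absolute value at most $1$ on the cube. Taylor's formula shows that the change in $Y_{c,\sigma}$ is
$$\Delta^\pm_{c,\sigma}=\pm s\langle g_{c,\sigma},\xi\rangle+\frac{s^2}2\,\xi^{\mathsf T}H_{c,\sigma}\,\xi+\sum_{i=0}^J\gamma^i\sum_{u\in I}r^\pm_{i,u}\sum_{\text{live }e\ni u}b_c(e)\,\partial_uX_e(\varphi_i(y))+O(m^5s^3).\tag{7}$$
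Here $g_{c,\sigma}$ is the gradient of $Y_{c,\sigma}$ with respect to $y$. The matrix $H_{c,\sigma}$ has zero diagonal, and its entry at distinct $u,v\in I$ is
$$\sum_{\text{live }e\ni u,v}b_c(e)\Bigl[\sigma\prod_{h\in e\setminus\{u,v\}}(1-y_h)+\sum_{i=0}^J\gamma^i\varphi_i'(y_u)\varphi_i'(y_v)\prod_{h\in e\setminus\{u,v\}}(1-\varphi_i(y_h))\Bigr].$$
Elements that are not live contribute nothing to $Q_c$.

The error term in (7) has two sources. Since $\|\xi\|_1\le\sqrt m$, the third-order remainders total $O(\gamma^Jm^{3/2}s^3)$. The second-order terms that involve some $r^\pm_{i,u}$ total $O(3^J\sqrt m\,s^3)$.

*The off-diagonal terms.* Let $\pi_{c,\sigma}=\exp(Y_{c,\sigma}-\Psi)$, so that these weights sum to $1$. Put
$$\kappa_e=\sum_{c,\sigma}\pi_{c,\sigma}b_c(e),\qquad H=\gamma^{-j}\sum_{c,\sigma}\pi_{c,\sigma}H_{c,\sigma}.$$
For distinct $u,v\in I$, put
$$W_{uv}=\sum_{\text{live }e\ni u,v}\kappa_e\prod_{h\in e\setminus\{u,v\}}(1-\varphi_j(y_h)),$$
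and let $W_{uu}=0$. For $i>j$ we have $\varphi_i'(y_u)=0$ on $I$. By (3), every remaining product in $H_{c,\sigma}$ is at most the corresponding product in $W$. Since $1+\sum_{i\le j}\gamma^i\le3\gamma^j$, it follows that $|H_{uv}|\le3W_{uv}$.

*The diagonal terms.* Let $D$ be the diagonal matrix of the row sums of $W$. By (4) and (3),
$$\sum_{\text{live }e\ni u}\kappa_e\,\partial_uX_e(\varphi_j(y))\ \ge\sum_{v\in I}\varphi_j(y_v)\,W_{uv}\ \ge\ 2^{-j-2}D_{uu}.$$
All summands of the third term of (7) are non-positive. We keep only those with $i=j$ and apply (6). This gives
$$\frac12\sum_{c,\sigma}\pi_{c,\sigma}\bigl(\Delta^+_{c,\sigma}+\Delta^-_{c,\sigma}\bigr)\le\frac{\gamma^js^2}{2}\Bigl(\xi^{\mathsf T}H\xi-\frac18\,\xi^{\mathsf T}D\xi\Bigr)+O(m^5s^3).\tag{8}$$

*Choice of $\xi$.* By Lemma 1, the bracket in (8) is non-positive on a subspace of dimension greater than $L/25=2d+2$. Choose a unit vector $\xi$ in this subspace that is orthogonal to $y$, to the all-ones vector and to all $2d$ vectors $g_{c,\sigma}$. After replacing $\xi$ by $-\xi$ if necessary, (8) gives
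$$\sum_{c,\sigma}\pi_{c,\sigma}\Delta^+_{c,\sigma}\le O(m^5s^3).$$
The linear terms in (7) vanish, so each $|\Delta^+_{c,\sigma}|$ is $O(m^4s^2)$. The change in $\Psi$ is therefore
$$\ln\sum_{c,\sigma}\pi_{c,\sigma}\exp(\Delta^+_{c,\sigma})\le\sum_{c,\sigma}\pi_{c,\sigma}\Delta^+_{c,\sigma}+O(m^8s^4)\le O(m^5s^3).\qquad∎$$

### 6.5 Growing pulls the potential back to $O(d)$

**Lemma 3.** *Let $\rho=1-(1-\eta)^f$. A Grow operation changes $\Psi$ to a value at most $(1-\rho)\Psi+\rho\,(39L+\ln 2d)$.*

**Proof.** Primes denote values after the operation. The state $y$ is sparse, and $y_u\le y'_u\le y_u+\eta$.

Fix $j$, and consider the sum of $\varphi_j(y_u)$ over the unpicked sets. The sets in levels $0,\dots,j$ contribute at most $L(j+1)2^{-j-1}$. Those in later levels contribute at most $L2^{-j}$, and those in no level at most $m\eta$. Passing to $y'$ adds at most $m\eta$. Therefore
$$R:=\sum_{j=0}^J\gamma^j\sum_{u\text{ unpicked}}\varphi_j(y'_u)\le\frac L2\sum_{j\ge0}(j+3)\Bigl(\frac34\Bigr)^j+6m\Bigl(\frac34\Bigr)^J\le12L+6\le13L .$$

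A live element lies only in unpicked sets. So (1) and the bound $X_e(x)\le\sum_{u\in e}x_u$ give $\Phi_c\le R\le13L$. The upper bound in (4) gives
$$X_e(\varphi_j(y'))-X_e(\varphi_j(y))\le\eta f\sum_{v\in e}\varphi_j(y'_v).$$
Summing and using (1) again, we get $\Phi_c'-\Phi_c\le\eta fR$. Since $\eta f\le\eta m\le1$, we have $\rho\ge\eta f/2$, and thus $\Phi'_c-\Phi_c\le26\rho L$.

By uniformity, the operation multiplies $Q_c(y)-t^fQ_c(0)$ by exactly $1-\rho$. Hence
$$Y'_{c,\sigma}=(1-\rho)Y_{c,\sigma}+\rho\,\Phi_c+(\Phi'_c-\Phi_c)\le(1-\rho)Y_{c,\sigma}+39\rho L .$$
The claim follows because $\Psi$ is a convex and increasing function of the $2d$ numbers $Y_{c,\sigma}$. ∎

### 6.6 Proof of Theorem 2

**Number of operations.** There are at most $m$ Picks and at most $\lceil\eta^{-1}\ln m\rceil$ Grows. To count the Thins, let
$$Z=\sum_u(1-y_u),\qquad M=\sum_uy_u(1-y_u).$$
A Thin preserves $Z$ and lowers $M$ by exactly $s^2$. A Pick increases neither quantity. A Grow raises $M$ by at most the amount by which it lowers $Z$. Initially $Z=m$ and $M=0$, so there are at most $m/s^2$ Thins.

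**The potential stays small.** Initially $\Psi=\ln2d$. A Pick changes each $Q_c$ by at most $s$ and only deletes non-negative terms from $\Phi_c$. All Picks together therefore raise $\Psi$ by at most $ms\le1/2$. By Lemma 2, all Thins together raise it by at most $Km^6s=1/2$. With Lemma 3, induction on the operations shows that at all times
$$\Psi\le39L+\ln2d+1.\tag{9}$$

**The picked sets stay close to $y$.** Let $\delta=\sum_{u\text{ unpicked}}y_u$. In a sparse state, $\delta\le2L+m\eta\le 2L+1$. Only a Grow can raise $\delta$. It starts from a sparse state and adds at most $m\eta\le1$. So $\delta\le2L+2$ at all times.

We also have $0\le tm-Z\le ms\le1$ at all times. Indeed, a Pick raises $tm-Z$ by at most $s$, a Thin preserves it, and a Grow multiplies it by $1-\eta$.

**The prefixes.** Consider a moment before Stop at which exactly $k$ sets have been picked, and let $x$ be their indicator vector. Then $\|x-y\|_1=\delta$, so
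$$|Q_c(x)-Q_c(y)|\le2L+2.$$
Since $m-k=Z+\delta$, we have $|tm-(m-k)|\le2L+3$. Consequently,
$$\bigl|t^f-(1-k/m)^f\bigr|\,Q_c(0)\le f\cdot\frac{2L+3}{m}\cdot\frac mf=2L+3.$$
Together with (5) and (9), these estimates bound the left side of (2) by
$$43L+\ln2d+6\le44L=2200(d+1).$$

For the prefixes created by Stop, $m-k\le Z+\delta\le2L+3$. Both terms on the left side of (2) then lie in $[0,m-k]$, so (2) holds for these prefixes too.

**Arithmetic.** The number of operations is polynomial, and each can be carried out over the rationals. Inequality (8) holds for any probability weights, so $\pi$ may be replaced by a close rational approximation. The quadratic form in (8), restricted by the $2d+2$ linear equations, is then rational and not positive definite. Gaussian elimination finds a non-zero rational vector on which it is non-positive. We normalize this vector approximately, and round $y$ after each operation. Perturbations of a sufficiently small inverse-polynomial size fit in the slack of the estimates above. ∎

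## 7 A bound for many colors at a single budget

When $\chi$ is much larger than $\sqrt{af}$, the next bound improves on $O(a\chi)$. Its proof follows the method of Rocha Avila, Rohwedder and Wennmann [11], who round families of disjoint sets in turn and apply Azuma's inequality. We include it because it shows that Theorem 1(a) is tight up to a factor $O(\sqrt{\log\chi})$ throughout its range.

**Proposition 1.** *Given a uniform instance and any $k\le m$, a randomized polynomial-time algorithm selects exactly $k$ sets such that, with probability at least $1/2$, every color satisfies $|p_c-\theta_kn_c|=O(a\sqrt{af\log\chi})$.*

**Proof.** Each set meets at most $a(f-1)$ others. A greedy coloring therefore splits the sets into $T\le af$ families of pairwise disjoint sets. Start with $y_u=k/m$ for all $u$, and track the $\chi+1$ functions
$$F_0(y)=a\sum_uy_u,\qquad F_c(y)=\sum_{e\in C_c}\Bigl(1-\prod_{u\in e}(1-y_u)\Bigr)\quad(1\le c\le\chi).$$

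We round one family at a time. In the coordinates of a single family, all these functions are affine with non-negative coefficients, and the coefficients of each coordinate sum to at most $2a$.

As in [4], call a function *heavy* if its coefficients on the fractional coordinates of the family sum to more than $2a$. While such coordinates remain, they outnumber the heavy functions. So some line through $y$ changes only these coordinates and preserves every heavy function. Move to one of the two endpoints of this line in the cube, choosing at random so that the mean displacement is zero. Repeat until the family is integral. Once a function stops being heavy, it changes by at most $2a$ during the rest of this family.

Each $F_c$ is thus a martingale with $T$ increments bounded by $2a$. By Azuma's inequality and the union bound, with probability at least $1/2$ all of them end within
$$\tau=2a\sqrt{2T\ln(4\chi+4)}$$
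of their initial values. The number of selected sets is then within $\tau/a$ of $k$. Correcting it to $k$ changes each $p_c$ by at most $\tau$. ∎

## 8 Conclusion and open problems

For uniform instances, the unavoidable disparity is $\Theta(\ell\chi)$ in the worst case. Requiring one ordering to serve all budgets changes this worst case by at most a constant factor. Three questions remain.

**Many colors.** Can the factor $\sqrt{\log\chi}$ in Proposition 1 be removed for graphs? Does a similar bound hold for orderings?

**Equal classes in simple graphs.** Theorem 1(a) uses classes of unequal size, and Theorem 1(b) uses parallel edges. We do not know the correct dependence on $\chi$ when both are forbidden.

**Other fractional solutions.** Theorem 2 follows the fractional solution $y_u=k/m$. Can every fractional solution be rounded so that the expected coverage of each color is preserved up to $O(\ell\chi)$? This would allow rounding the linear programs of [1] with an additive error independent of the instance size.

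## Appendix: Proof of Theorem 1

**(a)** Put
$$s=2\lfloor a/6\rfloor,\qquad r=\min\bigl\{\lfloor(\chi-3)/2\rfloor,\ \lfloor\sqrt s\rfloor\bigr\}.$$
The graph has $r$ blocks, and block $i$ consists of three groups $A_i,B_i,P_i$ of $s$ nodes each. The edges and colors are as follows.

- Each $A_i$ and each $B_i$ is a clique. These $rs(s-1)$ edges have the color *inside*.
- Each $A_i$ is completely joined to $B_i$. These $rs^2$ edges have the color *across*.
- Each $P_i$ is completely joined to $A_i$ and to $B_i$. Each of these $2r$ bipartite graphs has its own color.
- If $r\ge2$, a path in one further color passes through one node of each $P_i$.

The graph is simple and connected. It has maximum degree at most $3s\le a$, and at most $2r+3\le\chi$ colors. We show that every selection of half of its $3rs$ nodes has disparity greater than
$$E=rs/100=\Omega(a\min\{\chi,\sqrt a\}).$$

Suppose not. Then there is a real number $q$ such that, for every color $c$, the number of *uncovered* edges is within $E$ of $qn_c$. Let $x_i,y_i,z_i$ be the numbers of unselected nodes in $A_i,B_i,P_i$. These numbers sum to $3rs/2$, and
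$$|x_iz_i-qs^2|\le E,\qquad|y_iz_i-qs^2|\le E,\qquad\Bigl|\sum_ix_iy_i-qrs^2\Bigr|\le E.\tag{10}$$
Note that $E\le s^2/100$.

*Bounds on $q$.* Some block has $x_i+y_i+z_i\le3s/2$, and hence $z_i(x_i+y_i)\le9s^2/16$. By (10),
$$q\le9/32+1/100<0.3.$$
For a lower bound, we use the inequality $xy+xz+yz\ge s(x+y+z)-s^2$ on $[0,s]^3$. It holds because it is multilinear and true at the corners. Summing it over the blocks and using (10) gives $3qrs^2+(2r+1)E\ge rs^2/2$. Thus $q\ge1/6-1/100$.

*Every block is split evenly.* By (10), both $x_iz_i$ and $y_iz_i$ are at least $(1/6-2/100)s^2\ge s^2/7$. So $x_i,y_i,z_i\ge s/7$, and
$$|x_i-y_i|\le2E/z_i\le0.14\,r.$$
Since $r^2\le s$, we obtain $(x_i-y_i)^2\le s/50$.

*The contradiction.* We use the identity
$$\binom{x}2+\binom{y}2-\Bigl(1-\frac1s\Bigr)xy=\frac{(x-y)^2}2-\frac{x(s-y)+y(s-x)}{2s}.\tag{11}$$
Sum it over the pairs $(x_i,y_i)$. The left side becomes the number of uncovered *inside* edges minus $(1-1/s)$ times the number of uncovered *across* edges. This is at least
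$$qrs(s-1)-E-(1-1/s)(qrs^2+E)\ge-2E=-0.02\,rs.$$
For the right side, the bounds $x_i,y_i\ge s/7$ and $(s-x_i)(s-y_i)\ge0$ give
$$x_i(s-y_i)+y_i(s-x_i)\ge\frac s7(2s-x_i-y_i)\ge\frac{s^2-x_iy_i}7 .$$
By (10), $\sum_ix_iy_i\le0.31\,rs^2$. The summed right side of (11) is therefore at most
$$\frac{rs}{100}-\frac{0.69\,rs}{14}<-0.03\,rs,$$
which is a contradiction.

**(b)** Take the graph of part (a) with $a=\chi^2$, and let $*$ be a color with a largest class. Build a multigraph on the same nodes as follows. Its color $c$ consists of $n_*$ copies of each old edge of color $c$, together with $n_*-n_c$ copies of each old edge of color $*$. Every new class has exactly $n_*^2$ edges, and the new instance has $\ell\le n_*a$.

For any selection of nodes, the new counts $p'_c$ and the old counts $p_c$ satisfy
$$p'_c-p'_*=n_*\Bigl(p_c-\frac{p_*}{n_*}\,n_c\Bigr).$$
If half of the nodes are selected, part (a) with $\theta=p_*/n_*$ gives a color $c$ such that
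$$|p'_c-p'_*|\ge c_0\,n_*a\chi\ge c_0\,\ell\chi .$$
If fewer than $\chi$ colors have been used, add parallel copies of one class in new colors. ∎
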